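# Alternating Augmented Lagrangian Methods with a Fixed Penalty for Mixed-Integer Problems with a Convex Continuous Part

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equality constrained mixed-integer problems whose functions are available only at integer values of the discrete variables. We analyze the method that alternates a continuous step, a multiplier step and an integer step with a fixed penalty $\rho$; ADMM is a special case. The dependence on the integer variables is arbitrary. In the continuous variables, the objective is smooth and strongly convex, and the constraints are affine, with full rank on the variables without bounds.

We prove that, for every $\rho>0$, all runs converge linearly to one of finitely many cycles, apart from exceptional parameters. If the integer step polls primitive directions, the exceptional sufficient-decrease thresholds have Hausdorff dimension zero. If it is an exact minimization, the exceptional linear costs have measure zero.

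Two more results concern problems that are separable in the two groups of variables, with exact integer steps. Let $m\le L$ bound the curvature of the continuous value function. For $\rho<2m$, the average value of the integer iterates exceeds the Lagrangian bound, asymptotically, by at most an explicit multiple of the duality gap. The threshold $2m$ is sharp. For rational $m<\rho<L$, there is a fixed quadratic instance on which convergence from a given starting point is undecidable.

**Keywords** MINLP · Augmented Lagrangian methods · ADMM · Primitive directions · Piecewise contractions

**Mathematics Subject Classification** 90C11 · 90C30 · 37N40

## 1 Introduction

This paper asks what an augmented Lagrangian method does when it updates continuous and integer variables in turn and its penalty is not increased. We deal with the problem

$$\min\ f(x,z)\quad\text{s.t.}\quad h(x,z)=0,\quad x\in X,\quad z\in\mathcal Z, \tag{1}$$

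where $h$ takes values in $\mathbb R^p$, $X\subseteq\mathbb R^{n_x}$ is a closed box whose bounds may be infinite, and $\mathcal Z$ is the set of integer points of a bounded box in $\mathbb R^{n_z}$. Integrality is non-relaxable: $f$ and $h$ need not be defined at fractional $z$.

Cristofari, Di Pillo, Liuzzi and Lucidi [6] recently proposed the method MIX-ALM for problems of this type. It updates $x$ with $z$ fixed, and then polls primitive directions in $z$ with $x$ fixed. The penalty is strengthened whenever $z$ changes. Their guarantee on the objective over the integer variables requires the penalty to stay bounded, and almost all the failures in their experiments are due to its growth. A large penalty also freezes the integer variables, because a move that violates the constraints at the current $x$ is rejected even if a change of $x$ would repair it.

With a fixed penalty, the scheme is essentially the alternating direction method of multipliers (ADMM), a common heuristic in mixed-integer programming [18]. Its convergence theory concerns large penalties. If the value function of the continuous part is convex with an $L$-Lipschitz gradient, the residuals vanish for $\rho>L$, and this bound is tight [19]; see also [12] for discrete sets. Growing penalties lead to partial minima [8], and global methods need accumulating cuts [17]. Small penalties have been treated when the second block is weakly convex [9], which excludes integer variables. For a finite set, the dynamics is understood in special feasibility problems: a half-space [1], and a hyperplane with two points [3]. For an isotropic quadratic, it was observed in [11] that the integer step is exact when the penalty equals the curvature and can stall when the penalty is larger.

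We describe the method for every fixed penalty, assuming a smooth and strongly convex continuous part with affine constraints of full rank (Assumption 1.1).

1. **Convergence to cycles** (Theorem 3.1). For every instance and every $\rho>0$, all runs converge linearly to one of finitely many cycles. It suffices that the threshold of the poll avoids a closed set of Hausdorff dimension zero. For exact integer steps, it suffices that the linear cost of $z$ avoids a closed null set.
2. **A global guarantee** (Theorem 3.2). Suppose that the problem is separable, the integer steps are exact, and the value function is $m$-strongly convex. For $\rho<2m$, the integer iterates approximate the global optimum, on average, within a constant multiple of the duality gap. No such bound holds for $\rho\ge2m$. Hence, when $L\ge2m$, none of the penalties covered by [19] gives this guarantee. With under-relaxation the constant approaches $L/m$. No choice of multipliers and scalar penalties improves on this with a number of integer steps subexponential in $p$ (Proposition 4.1).
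3. **Undecidability** (Theorem 3.3). For any rational $0<m<\rho<L$, ADMM simulates a universal machine on one fixed separable quadratic instance. Thus the exceptional set in the first result cannot be removed, and no computable criterion characterizes convergence below the threshold of [19].

The first result follows from a statement on piecewise contractions (Proposition 3.1). Typical periodicity of such maps is known for families in dimensions one and two [4, 16], under perturbations of the maps [13], and under hypotheses that limit the growth of the number of itineraries [7]. Counting itineraries is the standard approach. The new step here is to group parameters by their itineraries of a fixed length, which makes any growth hypothesis unnecessary.

Our results do not cover general nonconvex continuous parts, or the Newton steps and adaptive parameters of MIX-ALM. We give no bound on the length of the cycles.

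The rest of this section fixes notation and assumptions. Section 2 describes the method and Section 3 contains the three theorems. Section 4 shows their sharpness, and Section 5 concludes.

### 1.1 Notation

Superscripts denote iterations and subscripts denote components. The norm $\|\cdot\|$ is Euclidean, and $e_i$ is the $i$th unit vector. An integer vector is *primitive* if its entries have greatest common divisor one.

### 1.2 Definitions

**Definition 1.1** *(Augmented Lagrangian)* For $\rho>0$,
$$L_a(x,z,\mu):=f(x,z)+\mu^Th(x,z)+\frac\rho2\|h(x,z)\|^2 .$$
In the notation of [6], $\rho=2/\epsilon$.

**Definition 1.2** *(Values)* The value of an integer assignment is $\varphi(z):=\min\{f(x,z):x\in X,\ h(x,z)=0\}$. The optimal value and the Lagrangian bound are
$$f^*:=\min_{z\in\mathcal Z}\varphi(z),\qquad f_D:=\sup_\mu\ \min_{x\in X,\,z\in\mathcal Z}\ f(x,z)+\mu^Th(x,z).$$

**Definition 1.3** *(Convergence to a cycle)* A sequence $(x^k,z^k,\mu^k)$ converges to a cycle if there is a periodic sequence $(\bar x^k,\bar z^k,\bar\mu^k)$ such that $z^k=\bar z^k$ for large $k$ and $\|(x^k,\mu^k)-(\bar x^k,\bar\mu^k)\|\to0$ R-linearly. Cycles that differ by a shift are identified.

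**Assumption 1.1** For each $z\in\mathcal Z$, the function $f(\cdot,z)$ is strongly convex with Lipschitz gradient, and $h(x,z)=A(z)x-y(z)$. The columns of $A(z)$ that belong to variables without bounds have rank $p$.

**Assumption 1.2** *(Separable case)* Assumption 1.1 holds, $A(z)=A$, and $f(x,z)=f_1(x)+c(z)$.

The functions $c$ and $y$ are arbitrary.

## 2 The Fixed-Penalty Alternating Method

The method has a penalty $\rho>0$ and a relaxation parameter $\gamma\in(0,1]$. The standard choice is $\gamma=1$.

> **Algorithm 1**
>
> Given $z^0\in\mathcal Z$ and $\mu^0\in\mathbb R^p$, for $k=0,1,\dots$
>
> 1. set $x^{k+1}=\arg\min_{x\in X}L_a(x,z^k,\mu^k)$;
> 2. set $\tilde\mu^{k+1}=\mu^k+\rho\,h(x^{k+1},z^k)$;
> 3. obtain $z^{k+1}$ by applying rule (P) or rule (M) to $\psi^{k+1}:=L_a(x^{k+1},\cdot,\tilde\mu^{k+1})$;
> 4. set $\mu^{k+1}=\tilde\mu^{k+1}-(1-\gamma)\rho\,h(x^{k+1},z^{k+1})$.

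### 2.1 Updating of the Integer Variables

- **Rule (P).** Fix $\xi>0$ and an ordered list of primitive directions. Starting from $z=z^k$, move to the first $z+d\in\mathcal Z$ with $\psi^{k+1}(z+d)\le\psi^{k+1}(z)-\xi$, if there is one. The scan is either always done once, or always repeated until it fails.
- **Rule (M).** Take any minimizer of $\psi^{k+1}$ over $\mathcal Z$.

Rule (P) is the poll of [6] with a fixed threshold. Rule (M) gives ADMM, in the relaxed form of [19] when $\gamma<1$.

### 2.2 Updating of the Continuous Variables and Multipliers

Steps 1 and 2 can be expressed through the continuous value function and its Moreau envelope,
$$v_z(u):=\min\{f(x,z):x\in X,\ A(z)x=u\},\qquad V_z(s):=\min_u\ v_z(u)+\frac\rho2\|u-s\|^2 .$$
We also set $s^k:=y(z^k)-\mu^k/\rho$ and $u^{k+1}:=A(z^k)x^{k+1}$.

**Lemma 2.1** *Under Assumption 1.1, there are $0<m\le L$ such that every $v_z$ is $m$-strongly convex with $L$-Lipschitz gradient. For any such $L$, put $\lambda:=L/(L+\rho)$. Then $\nabla V_z$ is $\lambda\rho$-Lipschitz. For given $z^k$, the point $x^{k+1}$ is a Lipschitz function of $s^k$, and*
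$$f(x^{k+1},z^k)=v_{z^k}(u^{k+1}),\qquad -\tilde\mu^{k+1}=\rho(s^k-u^{k+1})=\nabla v_{z^k}(u^{k+1})=\nabla V_{z^k}(s^k). \tag{2}$$

*Proof* Fix $z$ and drop it from the notation. Let $m_0$ and $L_0$ be the moduli of $f$, and let $B$ be a right inverse of $A$ supported on the variables without bounds. Then $v$ is finite. For $m=m_0/\|A\|^2$, the function $f(x)-\frac m2\|Ax\|^2$ is convex, hence so is $v(u)-\frac m2\|u\|^2$.

If $x$ attains $v(u)$, then $x\pm Bw$ is feasible for $u\pm w$. Therefore
$$v(u+w)+v(u-w)-2v(u)\le L_0\|B\|^2\|w\|^2 .$$
For a convex function, this means that the gradient is Lipschitz with constant $L_0\|B\|^2$. The conjugate $V^*=v^*+\|\cdot\|^2/(2\rho)$ is $(1/L+1/\rho)$-strongly convex, which gives the constant for $\nabla V$.

Finally, $x^{k+1}$ minimizes the strongly convex function $f(x)+\frac\rho2\|Ax-s^k\|^2$ over $X$. It is thus Lipschitz in $s^k$, and $u^{k+1}$ attains $V(s^k)$. This gives (2). □

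Under Assumption 1.2, we write $v$ and $V$ without subscript, let $m$ and $L$ be any valid moduli of $v$, and put $\kappa:=L/m$. In this case, Step 4 and (2) give

$$s^{k+1}=s^k-\gamma\,h(x^{k+1},z^{k+1})=(1-\gamma)s^k+\frac\gamma\rho\nabla V(s^k)+\gamma\,y(z^{k+1}). \tag{3}$$

## 3 Convergence Results

We first determine the limit behavior of the method, then the quality of its iterates, and finally what can happen for exceptional data.

### 3.1 Convergence to Cycles

We begin with an abstract system, which consists of:

- a compact metric space $Y$;
- maps $T_{zz'}:Y\to Y$, for $z,z'\in\mathcal Z$, with a common Lipschitz constant $\theta\in(0,1)$;
- Lipschitz functions $g_1,\dots,g_N:Y\to\mathbb R$;
- a rule $F:\mathcal Z\times\{\pm1\}^N\to\mathcal Z$.

Given $t\in\mathbb R^N$, a *$t$-orbit* is a sequence in $\mathcal Z\times Y$ with
$$z^{k+1}=F(z^k,\sigma^k),\qquad w^{k+1}=T_{z^kz^{k+1}}(w^k),$$
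where $\sigma^k$ is any sign vector such that $\sigma_i^k\,(g_i(w^k)-t_i)\ge0$ for all $i$.

Let $W_k(t)$ be the set of words $\omega=(z^0,\dots,z^k)$ produced by $t$-orbits. Let $T_\omega$ be the composition of the $k$ maps along $\omega$, and let $J_i(\omega)$ be the smallest closed interval containing $g_i(T_\omega(Y))$. Its length is $O(\theta^k)$, uniformly in $\omega$.

We call $\omega$ *ambiguous* at $t$ if $t_i\in J_i(\omega)$ for some $i$. A word that is not ambiguous determines $\sigma^k$, and hence $z^{k+1}$. We call $t$ *regular* if, for some $k$, no word of $W_k(t)$ is ambiguous at $t$.

**Proposition 3.1** *The following hold.*

*(a) If $t$ is regular, every $t$-orbit converges to one of finitely many periodic sequences, finitely in $z$ and R-linearly in $w$.*

*(b) The set of regular vectors is open.*

*(c) On any line $t=t^0+\tau t^1$, where $t^1$ has no zero entry, the values of $\tau$ for which $t$ is not regular form a set of Hausdorff dimension zero.*

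*Proof* (a) Take $k$ as in the definition of regularity. Any $k+1$ consecutive symbols of an orbit form a word of $W_k(t)$, so they determine the next symbol. These blocks therefore evolve under a map of a finite set, and they enter one of its finitely many cycles. The composition of the maps $T_{zz'}$ along such a cycle is a contraction. Its fixed point generates the periodic limit of $w^k$.

(b) Suppose that $\omega\in W_k(t^j)$ for a sequence $t^j\to t$. Along a subsequence, the first $k$ sign vectors are constant and the initial points converge. Passing to the limit gives $\omega\in W_k(t)$. Hence $W_k(t')\subseteq W_k(t)$ for $t'$ near $t$. The claim follows because the intervals $J_i(\omega)$ are closed.

(c) Let $n_k(\tau)=|W_k(\tau)|$, and let $b_k(\tau)$ be the number of words of $W_k(\tau)$ that are ambiguous at $\tau$. Since $n_{k+l}\le n_kn_l$, the limit $a(\tau)=\lim_k k^{-1}\log n_k(\tau)$ exists. Only ambiguous words have more than one continuation, so
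$$n_{k+1}\le n_k+|\mathcal Z|\,b_k .$$
We claim that every irregular $\tau$ satisfies
$$\limsup_{k\to\infty}\ k^{-1}\log b_k(\tau)\ge a(\tau). \tag{4}$$
Otherwise $b_k\le e^{a'k}$ for some $a'<a(\tau)$ and all large $k$. Irregularity gives $b_k\ge1$, so $a'\ge0$. Then $n_k=O(ke^{a'k})$, which is a contradiction.

Fix $\varepsilon>0$. For each $\tau$, choose $l\ge1$ with $n_l(\tau)\le e^{(a(\tau)+\varepsilon)l}$. Group the parameters according to the pair $(l,W_l(\tau))$. There are countably many groups.

Consider one group $E$, with pair $(l,W)$, and put $\bar a=l^{-1}\log|W|$. Then $a(\tau)\ge\bar a-\varepsilon$ on $E$. Every word of $\Omega_k:=\bigcup_{\tau\in E}W_k(\tau)$ is an initial part of a chain of $\lceil k/l\rceil$ words of $W$. Hence
$$|\Omega_k|\le|W|\,e^{\bar ak}.$$
Thus the whole group has hardly more words than each of its members.

A word of $\Omega_k$ is ambiguous only for $\tau$ in $N$ intervals of length at most $C\theta^k$, where $C$ is a constant. Divide $\mathbb R$ into half-open cells of length $C\theta^k$. Each word is ambiguous in at most $2N$ cells. Call a cell *heavy* if at least $e^{(\bar a-2\varepsilon)k}$ words of $\Omega_k$ are ambiguous somewhere in it. The number of heavy cells is at most
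$$2N|\Omega_k|\,e^{-(\bar a-2\varepsilon)k}\le2N|W|\,e^{2\varepsilon k}.$$

By (4), each irregular $\tau\in E$ lies in a heavy cell for infinitely many $k$. If $e^{2\varepsilon}\theta^s<1$, the series $\sum_ke^{2\varepsilon k}\theta^{sk}$ converges, so these parameters have $s$-dimensional Hausdorff measure zero. The same holds for the union over all groups. Since $\varepsilon$ is arbitrary, every $s>0$ is covered. □

**Theorem 3.1** *Let $\rho>0$. Suppose that Assumption 1.1 holds and $\gamma=1$, or that Assumption 1.2 holds and $\gamma\in(0,1]$.*

*(a) There is a closed set $\Xi\subset\mathbb R$ of Hausdorff dimension zero with the following property. For every positive $\xi\notin\Xi$, all runs of Algorithm 1 with rule (P) converge to one of finitely many cycles.*

*(b) There is a closed null set $\mathcal Q\subset\mathbb R^{n_z}$ with the following property. For every $q\notin\mathcal Q$, all runs of Algorithm 1 with rule (M), applied to the objective $f(x,z)+q^Tz$, converge to one of finitely many cycles.*

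*Proof* In the first setting, take $w^k=\mu^k$. By (2),
$$\mu^{k+1}=-\nabla V_{z^k}\big(y(z^k)-\mu^k/\rho\big),$$
which is a contraction with factor $\lambda$. In the second setting, take $w^k=s^k$. The map (3) is a contraction with factor $1-\gamma+\gamma\lambda$. None of these maps depends on $\xi$ or $q$.

Let $\theta$ be the contraction factor. The ball $Y$ centered at the origin with radius $1+\max_{z,z'}\|T_{zz'}(0)\|/(1-\theta)$ is invariant, and every run enters it.

For each triple $(z,z',z'')$ with $z'\ne z''$, introduce the test function
$$g(w)=\psi^{k+1}(z')-\psi^{k+1}(z''),$$
computed with $z^k=z$, $w^k=w$ and $q=0$. It is Lipschitz on $Y$ by Lemma 2.1.

For rule (P), the outcome of the poll is determined by the comparisons of these functions with $\xi$. This defines $F$, which is set arbitrarily on sign vectors for which the poll would not terminate. Runs are then $t$-orbits with $t=(\xi,\dots,\xi)$, and Proposition 3.1 gives (a).

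For rule (M), the threshold of the triple $(z,z',z'')$ is $q^T(z''-z')$. Let $F(z,\sigma)$ be the point $z''$ that wins all its comparisons if there is exactly one, and let it be arbitrary otherwise. Any minimizer is obtained by resolving ties in its favor, so runs are again orbits. The set of irregular $q$ is closed. It meets in a null set every line whose direction is orthogonal to none of the vectors $z''-z'$. Fubini's theorem gives (b).

In both cases, $x^{k+1}$ and $\mu^k$ are Lipschitz functions of $w^k$ for given $z^k$, so they converge as stated. □

**Remark 3.1** Convexity is used only to obtain contractions and Lipschitz tests. For $\gamma=1$, the theorem therefore also holds with nonlinear constraints, provided that $f$ and $h$ are locally Lipschitz in $x$ and that, for each $z$, Step 1 is locally Lipschitz in $\mu$ and Steps 1–2 contract in $\mu$. For $\gamma=1$ it also holds if the multipliers are projected onto a box, or if the poll uses the old multiplier, as in [6].

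### 3.2 Quality of the Iterates

The next theorem holds without genericity conditions. In particular, it bounds the mean value of every limit cycle.

**Theorem 3.2** *Let Assumption 1.2 hold, with $0<\rho<2m$ and $\gamma\in(0,1]$. Suppose that $\psi^k(z^k)\le\min_{\mathcal Z}\psi^k+\delta$ for all $k\ge1$ and some $\delta\ge0$. For every starting point, there is $C\ge0$ such that, for all $K\ge1$,*
$$\frac1K\sum_{k=1}^K\varphi(z^k)-f_D\ \le\ \alpha\Big(f^*-f_D+\delta+\frac CK\Big), \tag{5}$$
*where $\alpha=\alpha_1\alpha_2^2$ and*
$$\alpha_1=\max\Big\{1,\frac{L-\gamma\lambda\rho}{\rho-\gamma\lambda\rho}\Big\},\qquad\alpha_2=\max\Big\{1,\frac\rho{2m-\rho}\Big\}.$$

*Proof* We have $\varphi(z)=c(z)+v(y(z))$. By (2),
$$\psi^k(z)=c(z)+v(u^k)+\nabla v(u^k)^T(y(z)-u^k)+\frac\rho2\|y(z)-u^k\|^2 .$$
Hence, for every $z$,
$$\frac{\rho-L}2\|y(z)-u^k\|^2\le\psi^k(z)-\varphi(z)\le\frac{\rho-m}2\|y(z)-u^k\|^2. \tag{6}$$

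The dual function is strongly concave, so $f_D$ is attained at some $\bar\mu$. Let $\bar u$ minimize $v(u)+\bar\mu^Tu$. Strong convexity gives
$$f(x,z)+\bar\mu^Th(x,z)-f_D\ge\frac m2\|Ax-\bar u\|^2\qquad\text{on }X\times\mathcal Z. \tag{7}$$

Write $h^k=h(x^k,z^k)$ and define
$$U^k=f(x^k,z^k)+\bar\mu^Th^k-f_D\ \ge0,\qquad W^k=(\tilde\mu^k-\bar\mu)^Th^k+\frac{\gamma\lambda\rho}2\|h^k\|^2 .$$
The function $\tilde V(s)=V(s)+\bar\mu^Ts$ is bounded below. Its gradient is $\lambda\rho$-Lipschitz and equals $\bar\mu-\tilde\mu^k$ at $s^{k-1}$. Since $s^k=s^{k-1}-\gamma h^k$, the descent lemma gives $\tilde V(s^k)\le\tilde V(s^{k-1})+\gamma W^k$. Therefore
$$\sum_{k=1}^KW^k\ge-C,\qquad C:=\big(\tilde V(s^0)-\inf\tilde V\big)/\gamma .$$

By the definition of $\psi^k$ and the left inequality in (6),
$$\psi^k(z^k)-f_D=U^k+W^k+\frac{\rho-\gamma\lambda\rho}2\|h^k\|^2,$$
$$\varphi(z^k)-f_D\le U^k+W^k+\frac{L-\gamma\lambda\rho}2\|h^k\|^2 .$$
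Let $\langle\cdot\rangle$ denote the average over $k=1,\dots,K$, and set $S=\langle\psi^k(z^k)\rangle-f_D+C/K$. Since $\langle W^k\rangle+C/K\ge0$, we obtain
$$S\ge\langle U^k\rangle,\qquad\langle\varphi(z^k)\rangle-f_D\le\alpha_1S. \tag{8}$$

It remains to bound $S$. Let $z^*$ be optimal, and put $\Gamma=f^*-f_D+\delta+C/K$ and $\tau=\max\{0,\rho/m-1\}<1$. By (7) and (8),
$$\frac m2\|y(z^*)-\bar u\|^2\le\Gamma,\qquad\frac m2\langle\|u^k-\bar u\|^2\rangle\le S .$$
We now use $\psi^k(z^k)\le\psi^k(z^*)+\delta$, the right inequality in (6), and Minkowski's inequality. They give
$$S-\Gamma\le\tau\,\frac m2\langle\|y(z^*)-u^k\|^2\rangle\le\tau\big(\sqrt\Gamma+\sqrt S\big)^2 .$$
Thus $\sqrt S\le\frac{1+\tau}{1-\tau}\sqrt\Gamma=\alpha_2\sqrt\Gamma$. Together with (8), this proves (5). □

**Corollary 3.1** *Let Assumption 1.2 hold and use rule (M).*

*(a) If $f_D=f^*$ and $\rho<2m$, then $z^k$ is globally optimal for all large $k$, from every starting point.*

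*(b) If $\rho=m$, then $\alpha=\kappa^2$ for $\gamma=1$, and $\alpha\le\kappa/(1-\gamma)$ for $\gamma<1$.*

*(c) If $\rho\le m$, then $\psi^k(z^k)\le f^*$ at every iteration, and every fixed point is a global solution.*

*Proof* In (a), inequality (5) shows that $\sum_k(\varphi(z^k)-f^*)$ is finite, and $\mathcal Z$ is a finite set. Part (b) follows by substitution. Part (c) follows from (6), since $h^k=0$ and $\psi^k(z^k)=\varphi(z^k)$ at a fixed point. □

**Remark 3.2** Theorem 3.2 also covers the repeated poll over all primitive directions when $c$ is convex along lattice lines and $y$ is affine. Every other point of $\mathcal Z$ has the form $z^k+jd$, with $d$ primitive and $j$ a positive integer no larger than the longest side $\ell$ of the box. Convexity then gives $\delta=\ell\xi$.

**Remark 3.3** The factor $\kappa$ can also be obtained by solving the Lagrangian dual and then taking one integer step at $(\bar u,\bar\mu)$ with $\rho=m$. Theorem 3.2 shows that the alternating iteration has this kind of guarantee on its own, even when it does not converge.

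### 3.3 The Exceptional Instances

The following construction encodes an integer in the time spent at an assignment. It combines Conway's arithmetic iterations [5] with the comparison of clocks that run at different speeds, a known source of undecidability in hybrid automata [10].

**Theorem 3.3** *Let $0<m<\rho<L$ be rational. There is an instance*
$$\min\ \tfrac12x^THx+c(z)\quad\text{s.t.}\quad x-y(z)=0,\quad x\in\mathbb R^p,\quad z\in\{1,\dots,M\},$$
*with rational data and with $H$ diagonal with entries in $[m,L]$, for which the following holds. Given a rational starting point, it is undecidable whether Algorithm 1 with $\gamma=1$ and rule (M) converges. It is also undecidable whether it ever reaches an optimal assignment.*

*Proof* **Step 1: a formula for the integer step.** By scaling, assume $\rho=1$. Define $x^0$ by $\mu^0=-Hx^0$. Then $\mu^k=-Hx^k$ for all $k$, and
$$x_i^{k+1}=\lambda_ix_i^k+(1-\lambda_i)y_i(z^k),\qquad\psi^k(z)=\text{const}+\tilde c(z)+\sum_i(H_{ii}-1)\,y_i(z)\,x_i^k .$$
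Here $\tilde c=c+\frac12\|y\|^2$, and $\lambda_i=H_{ii}/(1+H_{ii})$ is the *rate* of coordinate $i$.

We use the rate $\ell_0=m/(1+m)<\frac12$ and finitely many rational rates in $(\frac12,\frac L{1+L})$. For each rate $\ell$, define the $M\times M$ matrix
$$K_\ell(z,z')=\sum_{i:\lambda_i=\ell}|H_{ii}-1|\,y_i(z)\,y_i(z').$$
Every rational positive semidefinite matrix can be obtained in this way, by an $LDL^T$ factorization and the four-square theorem. We will specify $\tilde c$ and the matrices $K_\ell$ with $\ell>\frac12$, and set
$$K_{\ell_0}=\sum_{\ell>1/2}K_\ell-\frac G{2M},$$
where $G$ is a symmetric $0/1$ matrix with zero diagonal. This choice gives $\varphi=\tilde c$.

Suppose that the run has stayed at $z$ for the last $t\ge1$ iterations. List the earlier jumps, starting from the most recent. Let $\Delta_j=e_{\text{new}}-e_{\text{old}}$ describe the $j$th one, and let $t_j$ be its age. Thus $t_1=t$ and $t_2=t+d$, where $d$ is the length of the previous stay. We have $x_i^k=y_i(z)-\sum_j\lambda_i^{t_j}y_i^T\Delta_j$, where $y_i$ is viewed as a vector in $\mathbb R^M$. For a candidate $z'$ and $\Delta=e_{z'}-e_z$, it follows that

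$$\psi(z')-\psi(z)=\tilde c(z')-\tilde c(z)+\frac{\Delta^TG}{2M}\Big(e_z-\sum_j\ell_0^{t_j}\Delta_j\Big)-\sum_j\sum_{\ell>1/2}(\ell^{t_j}-\ell_0^{t_j})\,\Delta^TK_\ell\Delta_j. \tag{9}$$

**Step 2: the machine and the graph.** Fix a counter machine whose halting problem is undecidable [15]. Assign distinct primes to its states and counters, and let $Q$ be their product. Encode a configuration by the prime of its state times the primes of the counters raised to their contents.

The residue $i$ of a code $n$ modulo $Q$ reveals the state and which counters are zero. It therefore determines whether the machine has halted. If it has not, the next code is $b_in$ for a positive rational $b_i$. Set $b_i=1$ for all other residues.

The assignments are a hub $O$, of phase $0$, and points $(j,i)$ of phase $j$, for $1\le j\le11$ and $0\le i<Q$. They are joined by the arcs
$$O\to(1,i)\to(2,i)\to\dots\to(11,i)\to O .$$
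For a halting residue $i$, we delete the points with $j>2$ and call $(2,i)$ *terminal*. Let $G(z,z')=0$ if $z$ and $z'$ are equal or joined by an arc, and $G(z,z')=1$ otherwise. Let $\tilde c=-\zeta<0$ at terminal points and $\tilde c=0$ elsewhere. The terminal points are then exactly the optimal assignments.

**Step 3: the data.** For an integer $R\equiv1\pmod Q$, put
$$r_O=R/Q,\qquad r_{(1,i)}=RQb_i,\qquad o_{(1,i)}=Rb_i\,i,$$
and set $r_z=R$ and $o_z=0$ in all other cases. Take $R$ large, and choose $a\in(\frac12,\frac L{1+L})$ so that every $r_z$ exceeds $1$ and every $\ell_z:=a^{1+1/r_z}$ is rational and exceeds $\frac12$. This is possible because the $J$th powers of positive rationals are dense in $(0,\infty)$ for each $J$.

Next, we choose constants in the following order: $\eta>0$ small, an integer $\nu$ large, the numbers $w_z$ and $\beta_i$ described below, $\varepsilon>0$ small, an integer $D$ large, and $\zeta>0$ small. All of them are rational.

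Let $k_z=(r_z-1)\nu+o_z$, and consider the increasing function
$$\omega_z(\sigma)=\frac\eta{w_z}\,a^{-(k_z+\sigma)/r_z}.$$
Choose $w_z$ so that
$$\omega_z(-1)<1<\omega_z(-1+1/Q). \tag{10}$$
For large $\nu$, every $w_z$ is at least $1$. Choose $\beta_0,\dots,\beta_{Q-1}>0$ so that $\beta_i$ is the unique one among them that is nearest to $\omega_O(-i/Q)$.

For each $z$, add $w_z\chi_z\chi_z^T$ to $K_{\ell_z}$, where
$$\chi_z=e_z\quad(z\ne O),\qquad\chi_O=e_O-\frac\varepsilon2\sum_i\beta_i^2\big(e_{(1,i)}+e_{(2,i)}\big).$$
For small $\varepsilon$, these matrices sum to at least $I/2$. Hence $K_{\ell_0}$ is positive semidefinite.

Finally, let $K_a$ be $\eta$ times the Gram matrix of vectors $\pi(z)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, defined as follows. Let $E_0,\dots,E_5$ be
$$(1,-1,0),\ (1,0,-1),\ (0,1,-1),\ (-1,1,0),\ (-1,0,1),\ (0,-1,1).$$
Put $\pi(O)=0$. An arc out of phase $2j$ adds $E_j$ to the first block, and an arc out of phase $2j+1$ adds $E_j$ to the second block. This is consistent because the $E_j$ sum to zero. The last coordinate equals $\varepsilon\beta_i$ at $(1,i)$, $(2,i)$ and $(3,i)$, equals $-1$ in phases $8$, $9$ and $10$, and is zero elsewhere.

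Along any directed path, the increments of $\pi$ have three properties:

- each has squared norm at least $2$;
- consecutive increments are orthogonal;
- increments two steps apart have inner product $1$, except that it is $1+\varepsilon\beta_i$ when the later arc is $O\to(1,i)$.

**Step 4: the jumps that occur.** Suppose that all earlier jumps followed arcs and that all completed stays lasted at least $D$ iterations. Let $z^-$ be the assignment before $z$. In (9), the terms with $j\ge2$ total $O(a^{t+d})$. The remaining part of the $G$-term is
$$\frac1{2M}\big[(1-\ell_0^t)\,G(z',z)+\ell_0^t\,G(z',z^-)\big].$$
The term with $j=1$ contributed by a vector $\chi$ is a positive multiple of $(\chi(z')-\chi(z))(\chi(z^-)-\chi(z))$. There are three cases for $z'\neq z$.

*The candidate is not adjacent to $z$.* The expression above exceeds $1/(4M)$. The terms with $j=1$ from the vectors $\chi$ are nonnegative, up to an error $O(\varepsilon w_O)$. The term with $j=1$ from $K_a$ is $O(\eta)$. Hence $\psi(z')>\psi(z)$.

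*The candidate is a predecessor of $z$.* Then $\pi(z')=\pi(z^-)$, so $K_a$ contributes at least $2\eta(a^t-\ell_0^t)$ for $j=1$. All other terms are nonnegative, apart from the remainder $O(a^{t+d})$. Again $\psi(z')>\psi(z)$.

*The candidate is a successor of $z$.* Put $\beta=\beta_i$ if $z'=(1,i)$, and $\beta=0$ otherwise. For $j=1$, the matrix $K_a$ contributes nothing, and $\chi_z$ is the only vector $\chi$ that contributes. For $j=2$, the leading term comes from $K_a$, since $a$ is the largest rate. If $z'$ is not terminal, we obtain
$$\psi(z')-\psi(z)=w_z\Big(1+\frac{\varepsilon\beta^2}2\Big)(\ell_z^t-\ell_0^t)+\frac{\ell_0^t}{2M}-\eta\big(1+\varepsilon\beta+o(1)\big)a^{t+d}, \tag{11}$$
where $o(1)\to0$ as $D\to\infty$, uniformly in $t$.

For $t$ below any fixed bound, (11) is positive once $D$ is large. To treat large $t$, put
$$n=d+\nu,\qquad\sigma=t+\nu-r_zn-o_z,\qquad\omega=\omega_z(\sigma).$$
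Then $\eta a^{t+d}=\omega\,w_z\ell_z^t$. As long as $\sigma\le0$, the quotient of (11) by $w_z\ell_z^t$ equals
$$1-\omega+\frac\varepsilon2\big[(\beta-\omega)^2-\omega^2\big], \tag{12}$$
up to an error that is arbitrarily small for large $t$ and $D$.

Suppose that $r_zn+o_z$ is a multiple of $1/Q$. By (10), expression (12) is positive for $\sigma\le-1$ and negative for $-1+1/Q\le\sigma\le0$, with fixed margins. So the run leaves $z$ along an arc, after a stay of length $t$ given by
$$t+\nu=\lfloor r_zn+o_z\rfloor. \tag{13}$$
In particular, $t\ge d\ge D$. If $z=O$ and $\sigma=-i/Q$ at that time, then (12) and the choice of the $\beta_i$ show that the unique best successor is $(1,i)$.

If the successor is terminal, (11) is lowered by $\zeta$. For $t<D$, the right side of (11) has a positive lower bound independent of $d$. So, for small $\zeta$, the jump occurs after at least $D$ iterations and no later than the time in (13). A terminal point has no successor, so the run then stays there forever.

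**Step 5: the simulation.** Let $n_0$ be the code of an initial configuration. Choose $j$ such that $d=R^jn_0-\nu\ge D$. Take $z^0=O$ and the vector $x^0$ that results from an infinite stay in phase $10$ followed by $d$ iterations in phase $11$. This vector is rational and computable.

Suppose that the run enters $O$ with $n=d+\nu$, and that $n\equiv i\pmod Q$. By (13), its stay $t$ at $O$ satisfies $t+\nu=(Rn-i)/Q$. Thus $\sigma=-i/Q$, and the run moves to $(1,i)$.

If $i$ is a halting residue, the run goes on to $(2,i)$, remains there, and converges. Otherwise, its stay $t$ at $(1,i)$ satisfies
$$t+\nu=RQb_i\,\frac{Rn-i}Q+Rb_i\,i=R^2b_in .$$
Each of the next ten phases multiplies this number by $R$. The run therefore returns to $O$ with $n$ replaced by $R^{12}b_in$.

Powers of $R$ do not change residues modulo $Q$, so the run follows the machine step by step. If the machine halts, the run converges to an optimal solution. If it does not, the run jumps infinitely often and never reaches an optimal assignment. □

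**Remark 3.4** Representing $z$ by a binary unit vector makes $c$ and $y$ linear. The theorem thus applies to a mixed-binary convex quadratic program with one multiple-choice constraint kept in the integer step.

## 4 Examples

The first three examples have $z\in\{0,1\}$ and $h(x,z)=x-z$.

**Example 4.1** *(The threshold $2m$ is sharp)* Let $f=\frac m2x^2$ and $X=\mathbb R$, so that $f^*=f_D=0$. Start from $z^0=1$ and $\mu^0=-m$. Then $x^1=1$, $\tilde\mu^1=-m$ and $\psi^1(0)-\psi^1(1)=\rho/2-m$. For $\rho\ge2m$, the constant sequence is a run, with $\varphi(z^k)=m/2$. Hence (5) fails for every finite $\alpha$.

**Example 4.2** *(Cycles and the exceptional set)* Let $f=\frac L2x^2+qz$, $X=\mathbb R$, $\rho<L$ and $\gamma=1$. Rule (M) chooses $z^k=1$ when $x^k<t$ and $z^k=0$ when $x^k>t$, where $t=-(q+\rho/2)/(L-\rho)$. Moreover, $x^{k+1}=\lambda x^k+(1-\lambda)z^k$.

For $0<t<1$ there is no fixed point. With ties resolved by $z^k=0$, the substitution $x=\lambda t+(1-\lambda)u$ gives the contracted rotation $u\mapsto\lambda u+1-\lambda t\pmod 1$. Its rotation number takes every value in $(0,1)$ as $t$ varies; see [14]. So cycles of every length at least two occur, and the set $\mathcal Q$ of Theorem 3.1 can be uncountable.

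**Example 4.3** *(The rank condition cannot be dropped)* Let $X=[0,\beta]$, with $\beta\in(0,1)$ irrational, and $f=\frac12x^2-10x+qz$. Take $\rho=\gamma=1$, $\mu^0=0$, $|q|\le1$ and $\xi\le1$, and use rule (M) or poll both directions.

By induction, $x^{k}=\beta$ and $|\mu^k|\le4$ for $k\ge1$. Indeed, $\mu^k>3$ forces $z^k=1$, $\mu^k<-3$ forces $z^k=0$, and $\mu^{k+1}-\mu^k=\beta-z^k$. The mean of $z^k$ therefore tends to $\beta$, so the sequence is not eventually periodic. A similar phenomenon appears in [3].

Our last result concerns the factor $\kappa$ in Corollary 3.1. For any $x$, multiplier and scalar penalty $\rho\ge0$, an exact integer step minimizes
$$c(z)-w^Ty(z)+\frac\rho2\|y(z)\|^2 \tag{14}$$
for some $w\in\mathbb R^p$. Consider any method, possibly randomized, that learns about $c$ and $y$ only by choosing pairs $(w,\rho)$ and receiving a minimizer $z$ together with $c(z)$ and $y(z)$.

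**Proposition 4.1** *Let $p\ge2$, $\kappa\ge1$ and $0<\delta<1$. There is a distribution of instances satisfying Assumption 1.2, with $m=1$, $L=\kappa$ and a rule for ties, such that the following holds for every such method. With probability at least $1-Ke^{-\delta^2(p-1)/8}$, each of the first $K$ assignments received satisfies*
$$\varphi(z)-f_D\ge(1-\delta)\,\kappa\,(f^*-f_D).$$

*Proof* Take $A=I$, $X=\mathbb R^p$, $f_1(x)=\frac12(\kappa x_1^2+x_2^2+\dots+x_p^2)$ and $c=0$. Let $\mathcal N$ be a finite set of unit vectors in $\mathbb R^{p-1}$ with $\max_{n\in\mathcal N}w'^Tn\ge\|w'\|/2$ for all $w'$.

The values of $y$ are the *ordinary* points $(\pm\sqrt{1-\delta},n)$, for $n\in\mathcal N\cup\{0\}$, and one *hidden* point $(0,u)$, where $u$ is a uniformly random unit vector. Ties are resolved in favor of ordinary points, in a fixed order. Then $f_D=0$ and $f^*\le\frac12$, while $\varphi\ge(1-\delta)\kappa/2$ at every ordinary point.

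Suppose that the hidden point is returned for $w=(w_1,w')$. Compare it in (14) with the ordinary points whose first coordinate has the sign of $w_1$. The choice $n=0$ gives $w'^Tu>\delta\rho/2$. The choices $n\in\mathcal N$ then give
$$\frac{\|w'\|}2<w'^Tu+\frac{(1-\delta)\rho}2\le\frac{w'^Tu}\delta .$$
Thus $u$ lies in a spherical cap of measure at most $e^{-\delta^2(p-1)/8}$ [2, Lemma 2.2]. Until the hidden point is returned, the queries coincide with those made on the instance without it, which are independent of $u$. A union bound completes the proof. □

## 5 Conclusions

We have analyzed the alternating augmented Lagrangian method with an arbitrary fixed penalty, for mixed-integer problems with a smooth, strongly convex and full-rank continuous part. Outside a negligible set of parameters, every run approaches one of finitely many cycles at a linear rate. For separable problems with exact integer steps, penalties below $2m$ give a global approximation guarantee and larger ones do not. For $m<\rho<L$, convergence on a given instance can be undecidable.

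These results suggest using a small penalty, accepting that the iterates may cycle, and keeping the best assignment visited. Bounds on the length of typical cycles, and a global guarantee for nonseparable problems, remain open.

## References

1. Aragón Artacho, F.J., Borwein, J.M., Tam, M.K.: Global behavior of the Douglas–Rachford method for a nonconvex feasibility problem. J. Global Optim. **65**, 309–327 (2016)
2. Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press (1997)
3. Bauschke, H.H., Dao, M.N., Lindstrom, S.B.: The Douglas–Rachford algorithm for a hyperplane and a doubleton. J. Global Optim. **74**, 79–93 (2019)
4. Bruin, H., Deane, J.H.B.: Piecewise contractions are asymptotically periodic. Proc. Amer. Math. Soc. **137**, 1389–1395 (2009)
5. Conway, J.H.: Unpredictable iterations. In: Proceedings of the 1972 Number Theory Conference, pp. 49–52. University of Colorado, Boulder (1972)
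6. Cristofari, A., Di Pillo, G., Liuzzi, G., Lucidi, S.: An augmented Lagrangian-based method using primitive directions for mixed-integer nonlinear problems. J. Optim. Theory Appl. **209**, 38 (2026)
7. Gaivão, J.P., Pires, B.: Multi-dimensional piecewise contractions are asymptotically periodic. Preprint (2024)
8. Geißler, B., Morsi, A., Schewe, L., Schmidt, M.: Penalty alternating direction methods for mixed-integer optimization: a new view on feasibility pumps. SIAM J. Optim. **27**, 1611–1636 (2017)
9. Guo, K., Han, D., Yuan, X.: Convergence analysis of Douglas–Rachford splitting method for "strongly + weakly" convex programming. SIAM J. Numer. Anal. **55**, 1549–1577 (2017)
10. Henzinger, T.A., Kopke, P.W., Puri, A., Varaiya, P.: What's decidable about hybrid automata? J. Comput. Syst. Sci. **57**, 94–124 (1998)
11. Hossain, M.A., Fahim, S.Y.: QAOA inside ADMM: subproblem wins do not become decomposition wins at matched budgets. arXiv:2611.10527 (2026)
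12. Huang, T., Singhania, P., Sanjabi, M., Mitra, P., Razaviyayn, M.: Alternating direction method of multipliers for quantization. In: Proceedings of AISTATS (2021)
13. Jain, S., Liverani, C.: Piecewise contractions. Ergodic Theory Dynam. Systems **45** (2025)
14. Laurent, M., Nogueira, A.: Rotation number of contracted rotations. J. Mod. Dyn. **12**, 175–191 (2018)
15. Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
16. Nogueira, A., Pires, B., Rosales, R.A.: Topological dynamics of piecewise λ-affine maps. Ergodic Theory Dynam. Systems **38**, 1876–1893 (2018)
17. Sun, K., Sun, M., Yin, W.: Decomposition methods for global solution of mixed-integer linear programs. SIAM J. Optim. **34**, 1206–1235 (2024)
18. Takapoui, R., Moehle, N., Boyd, S., Bemporad, A.: A simple effective heuristic for embedded mixed-integer quadratic programming. Int. J. Control **93**, 2–12 (2020)
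19. Themelis, A., Patrinos, P.: Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. SIAM J. Optim. **30**, 149–181 (2020)
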